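Claude

*Autonomous unpublished manuscript*

*Article*

# A Sharp Convexity Threshold for the Monte Carlo Approximation of a Scalar Stochastic Optimal Control Problem

**Abstract:** We determine how much convexity a stochastic optimal control problem loses when its expectation is replaced by an average over $M$ Brownian paths. The state solves the scalar equation $dy=(f(y)+ub(y))dt+g(y)dW$ with a deterministic, box-constrained control. The coefficients and the derivative of the running cost are smooth and bounded with all derivatives, $b$ and $g$ are bounded away from zero, and the expected cost satisfies a coercivity condition. Let $\Lambda_M$ be the least Tikhonov parameter that makes the sampled objective convex, the state equation being solved exactly. If $b/g$ is constant, then $\Lambda_M=0$ except with exponentially small probability. Otherwise $\Lambda_M\sim(3\kappa\log M/(8M))^2$ in probability, where $\kappa>0$ is given explicitly in terms of the Lie bracket $[b,[b,g]]$. A multilevel objective with standard sample sizes, a fine enough last grid and a nondegenerate coarsest level loses more. With $M_0$ coarse samples, it needs a parameter at least of order $1/M_0$ with probability nearly $1/2$ or higher.

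**Keywords:** stochastic optimal control; gradient projection; multilevel Monte Carlo; convexity; Lie bracket; random Schrödinger operator

## 1. Introduction

Gradient projection is a standard method for computing deterministic optimal controls of stochastic differential equations [1,2]. Its gradient contains an expectation. The authors of [1] estimated this expectation by the Monte Carlo (MC) method, and Ye and Luo [3] used the multilevel Monte Carlo (MLMC) method of [4]. With suitably chosen samples, the estimate is the exact gradient of a sampled objective [5]. Section 4.5 of [3] adds that the sampled objective is convex whenever the original one is. The convergence proof in [3] does not use this remark, but the remark raises a quantitative question. The expected state cost has a compact Hessian, so its convexity has no margin in $L^2$. How much convexity does sampling destroy?

Earlier work does not determine the size of this loss. For control-affine systems with random parameters and a fixed Tikhonov parameter $\lambda$, convergence rates for sample averages are proved in [6]. The authors of [7] obtain central limit theorems for empirical Hessians and minimizers. In subsampled Newton methods, the Hessian error is bounded in operator norm by $M^{-1/2}$, up to logarithms [8,9]. An argument through this norm certifies convexity only when $M$ is at least of order $\lambda^{-2}$. It is also known that the negative weights of multilevel formulas can destroy convexity; see [10] and Remark 3.29 of [11].

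In this work we answer the question for scalar control-affine equations, under the boundedness and positivity assumptions (3) and the coercivity hypothesis H1 below. For the MC method with exact states there are two cases (Theorem 2).

- If $b/g$ is constant, the sampled objective is convex with high probability, even for $\lambda=0$. This ratio is constant in both test problems of [3].
- If $b/g$ is not constant, then as $\lambda\to0$ convexity has a sharp threshold at
$$M=\frac{3\kappa}{16}\,\lambda^{-1/2}\log\frac1\lambda .$$

The threshold follows from an exact asymptotic formula for the relative error of the sampled Hessian, uniform over all admissible controls (Theorem 1). For MLMC, assume the conditions H3 on the levels and a nondegenerate coarsest level. We show that a parameter of order $1/M_0$ is then needed with probability nearly $1/2$ or higher, for exact states and for the Euler scheme (Theorem 3). This happens even when every single sample cost is convex.

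The proof uses a stochastic form of Goh's transformation [12], which turns the leading part of the sampled Hessian into a Schrödinger operator with an approximately white potential. For Gaussian white noise on an interval of length $D$, McKean [13] showed that the lowest eigenvalue is asymptotic to $-(\frac38\log D)^{2/3}$; see also [14]. Our factor $3/8$ is his. We adapt the variational approach to such eigenvalues, by localization and a sharp Sobolev inequality, used in [15]. Here, however, the potential is neither Gaussian nor adapted, the Hessian has an additional nonlocal part, and the estimates must hold on an infinite-dimensional set of controls.

Section 2 states the control problem, and Section 3 recalls the iteration and the inequalities we need. The results are stated and proved in Section 4. Section 5 gives two examples, and Section 6 lists what remains open.

## 2. Stochastic Optimal Control Problem

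Let $W$ be a one-dimensional Brownian motion, and let $\|\cdot\|$ be the norm of $L^2(0,T)$. For real numbers $u_-<u_+$, put $K=\{u\in L^2(0,T):u_-\le u\le u_+\}$. We consider
$$\min_{u\in K}\;E[\Psi(u)]+\frac\lambda2\|u\|^2,\qquad \Psi(u)=\int_0^Th(y_t)\,dt,\tag{1}$$
$$dy=(f(y)+u(t)b(y))\,dt+g(y)\,dW,\qquad y(0)=y_0.\tag{2}$$
Let $C_b^\infty$ denote the functions that are bounded together with all their derivatives. Throughout the paper,
$$f,\,b,\,g,\,h'\in C_b^\infty(\mathbb R),\qquad \inf b>0,\qquad\inf g>0.\tag{3}$$

The Lamperti variable $x=\int_{y_0}^y dz/g(z)$ satisfies
$$x_t=W_t+\int_0^t\big(F(x_s)+u(s)B(x_s)\big)ds.\tag{4}$$
Here $F=f/g-g'/2$, $B=b/g$ and $H=h$ are regarded as functions of $x$, so that $F,B,H'\in C_b^\infty$. In this variable the Lie bracket $[b,g]=bg'-gb'$ becomes $-B'$, and $[b,[b,g]]$ becomes
$$\Gamma=(B')^2-BB''=-B^2(\log B)''.\tag{5}$$

We usually omit the argument $x_t$. Put $A=F'+uB'$ and $A_1=F''+uB''$, and define pathwise
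$$\Phi_t=e^{\int_0^tA\,ds},\qquad -\dot p=Ap+H',\qquad-\dot\pi=2A\pi+H''+pA_1,\qquad p_T=\pi_T=0.\tag{6}$$
Then $\Psi'(u)=pB$, and $p/g(y)$ is the adjoint process of [3]. The second variation is denoted by $Q(u,v)=\Psi''(u)[v,v]$.

A direction $v$ and its primitive $V_t=\int_0^tv\,ds$ are always paired in this way, and $\|V\|_\ell^2=\|V\|^2+\ell^2\|v\|^2$. Constants $C$ do not depend on controls, directions, grids or sample sizes.

## 3. Review of the Gradient Projection Method and Basic Inequalities

### 3.1. Gradient Projection with Fixed Samples

Let $E_M$ denote the average over $M$ independent Brownian paths. Let $U_N$ be the space of piecewise constant functions on $N$ equal intervals, with $U_\infty=L^2(0,T)$, and let $K_N=K\cap U_N$. With fixed samples, the gradient projection iteration is
$$u_{i+1}=\mathbf P_{K_N}\big(u_i-\rho\,(E_M[\Psi'(u_i)]+\lambda u_i)\big).\tag{7}$$

The *convexity defect* of a $C^2$ function $\Theta$ is the least $\lambda\ge0$ for which $\Theta+\frac\lambda2\|\cdot\|^2$ is convex on $K_N$. It equals
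$$\Lambda(\Theta)=\max\Big\{0,\ \sup_{u\in K_N,\ 0\ne v\in U_N}\frac{-\Theta''(u)[v,v]}{\|v\|^2}\Big\}.\tag{8}$$
Indeed, every bounded direction is feasible at a control that stays away from $u_\pm$, and such pairs $(u,v)$ are dense.

We write $\Lambda_M=\Lambda(E_M[\Psi])$. If $\lambda>\Lambda_M$, the sampled gradient is strongly monotone on $K_N$ and (7) is a contraction for small $\rho$. If $\lambda<\Lambda_M$, the sampled gradient is not monotone on $K_N$.

### 3.2. Basic Inequalities

Put $\|Y\|_{\psi_i}=\sup_{q\ge1}q^{-1/i}\|Y\|_{L^q}$ for $i=1,2$, so that $\|YZ\|_{\psi_1}\le C\|Y\|_{\psi_2}\|Z\|_{\psi_2}$. The variable $\Xi=1+\|W\|_{C^{1/3}}$ has finite $\psi_2$ norm. For adapted $\theta$ and $q\ge2$ we have [16]
$$\Big\|\sup_t\Big|\int_0^t\theta\,dW\Big|\Big\|_{L^q}\le C\sqrt q\,\Big\|\Big(\int_0^T\theta^2dt\Big)^{1/2}\Big\|_{L^q}.\tag{9}$$

Suppose that $\|Y\|_{\psi_1}\le\alpha$, $s>0$ and $\operatorname{Var}Y\le s^2$. By Bernstein's inequality (Theorem 2.10 of [17]), with probability at least $1-2e^{-q}$,
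$$|(E_M-E)Y|\le s\sqrt{2q/M}+C\alpha(1+\alpha^2/s^2)\,q/M.\tag{10}$$
One can always take $s=2\alpha$. Thus, for $n\ge1$, the maximum of at most $e^n$ such deviations has $L^4$ norm at most $C\alpha(\sqrt{n/M}+n/M)$.

A bounded set in $H^1$ of a bounded interval has $\epsilon$-nets in the maximum norm with at most $e^{C/\epsilon}$ points [18]. The same bound therefore holds for $K$ with the metric
$$d(u,\tilde u)=\sup_t\Big|\int_0^t(u-\tilde u)\,ds\Big|.$$

The sharp inequality $\int V^4\le3^{-1/2}(\int V^2)^{3/2}(\int V'^2)^{1/2}$ on $H^1(\mathbb R)$ is due to Sz.-Nagy [19]. For $a,\ell>0$ it gives
$$\ell\int_{\mathbb R}V^4\le\frac{3}{16\,a^{3/2}}\Big(\int_{\mathbb R}(aV^2+\ell^2V'^2)\Big)^2,\tag{11}$$
with equality for $V=\operatorname{sech}(\sqrt a\,t/\ell)$.

Finally, mollifying $\theta$ at a scale $\eta\in(0,1]$ and integrating by parts yields
$$\Big|\int_0^t\varphi'\theta\,ds\Big|\le C\|\theta\|_{C^{1/3}}\big(\eta^{1/3}\|\varphi'\|_{L^1}+\eta^{-2/3}\|\varphi\|_\infty\big).\tag{12}$$

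## 4. Convexity of the Sampled Objective

We use the following hypotheses.

**Hypothesis 1 (H1).** *There is $c_0>0$ such that*
$$E[Q(u,v)]\ge c_0\|V\|^2\qquad\text{for all }u\in K,\ v\in L^2(0,T).\tag{13}$$

**Hypothesis 2 (H2).** *In the MC method, $N=N(M)\in\mathbb N\cup\{\infty\}$ satisfies $N\log M/M\to\infty$.*

**Hypothesis 3 (H3).** *In the MLMC method, the steps are $\tau_l=2^{-l}T$ for $0\le l\le L$. As $M_0\to\infty$, the sample sizes satisfy*
$$M_l\ge C^{-1}2^{-3l/2}M_0,\qquad\sum_{l=0}^LM_l^{-1}\le C,\qquad\tau_L\sqrt{M_0}\to0.\tag{14}$$

H1 makes the expected state cost convex; it is verified for two classes of examples in Section 5. For the Euler scheme, Formulas (49) and (61) of [3] prescribe $M\asymp N$ and $M_l\asymp(L+1)^22^{L-l}$. These choices satisfy H2 and H3.

### 4.1. The Second Variation

The processes $p$ and $\pi$ are not adapted, but they anticipate only through finitely many random variables. To see this, define $X_t\in\mathbb R^5$ by
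$$X^1=x-W,\quad X^2=\log\Phi,\quad X^3_t=\int_0^t\Phi H',\quad X^4_t=\int_0^t\Phi A_1,\quad X^5_t=\int_0^t(\Phi^2H''-X^3\Phi A_1).$$
Then
$$\Phi_tp_t=X_T^3-X^3_t,\qquad\Phi_t^2\pi_t=X^5_T-X^5_t+X^3_T(X^4_T-X^4_t).$$
The process $X$ stays in a fixed cube and solves an ordinary differential equation
$$\dot X=G_0(W,X)+u\,G_1(W,X),\qquad X_0=0.\tag{15}$$
After modifying functions outside the cube, we may assume $G_0,G_1\in C_b^\infty$.

Call a process *regular* if it has the form $\theta(W_t,X_t)$ with $\theta\in C_b^\infty$ independent of $u$. We may take $\theta$ periodic in $X$. Call a process *admissible* if it is a finite sum of terms $\xi(X_T)\theta_t$, with $\xi$ a polynomial and $\theta$ regular. Stochastic integrals of admissible processes are defined by taking $\xi(X_T)$ outside the Itô integral, so Itô's formula applies term by term. An admissible process is bounded by $C$ and has $C^{1/3}$ norm at most $C\Xi$. By Gronwall's inequality it is also a Lipschitz function of $W$ in the maximum norm.

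Put $\beta=B/\Phi$ and $\gamma=\Phi(\pi B+pB')$. Then $\beta$ is regular and $\gamma$ is admissible. Itô's formula gives $d\beta=\beta^0dt+\beta^1dW$ and $d\gamma=\gamma^0dt+\gamma^1dW$. With $S=FB'-F'B+\frac12B''$, the coefficients are
$$\beta^0=S/\Phi,\qquad\beta^1=B'/\Phi,\qquad\gamma^0=\Phi\big(\pi S+pS'-(BH')'\big),\qquad\gamma^1=\Phi(\pi B'+pB'').$$
All terms containing $u(t)$ have cancelled, so these coefficients are admissible.

**Lemma 1.** *For $u\in K$ and $v\in L^2(0,T)$,*
$$Q(u,v)=2\iint_{s<t}\beta_s\gamma_t\,v_sv_t\,ds\,dt,\tag{16}$$
*and almost surely*
$$Q(u,v)=\mathcal L(u,V^2)+\int_0^T\mu V^2dt+2\int_0^TV_t\Big(\int_0^tV_s\,d\beta_s\Big)d\gamma_t,\tag{17}$$
*where*
$$\mathcal L(u,\varphi)=\int_0^T\varphi\,\nu\,dW,\qquad\nu=p\,\Gamma,\qquad\mu=B(BH')'+p\,(B'S-BS'+B'B'')+\pi(B')^2.\tag{18}$$

**Proof.** The derivative $z$ of $x$ in the direction $v$ solves $\dot z=Az+Bv$. Thus $z=\Phi Z$ with $Z_t=\int_0^t\beta v\,ds$. The second derivative solves the same equation with forcing $A_1z^2+2B'vz$. Pairing it with $p$ gives
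$$Q=\int_0^T\big[(H''+pA_1)z^2+2pB'vz\big]dt.$$
Since $(H''+pA_1)\Phi^2=-\frac d{dt}(\Phi^2\pi)$, integration by parts gives $Q=2\int_0^T\gamma Zv\,dt$, which is (16).

The products $\gamma VZ$ and $\beta\gamma V^2$ vanish at $0$ and at $T$. Applying the product rule to both, we obtain
$$Q=\int_0^TV^2d(\beta\gamma)-2\int_0^TVZ\,d\gamma.$$
Now insert $Z_t=\beta_tV_t-\int_0^tV\,d\beta$ and use
$$d(\beta\gamma)-2\beta\,d\gamma=(\gamma\beta^0-\beta\gamma^0+\beta^1\gamma^1)\,dt+(\gamma\beta^1-\beta\gamma^1)\,dW=\mu\,dt+\nu\,dW.\qquad\square$$

The constant in our main results is $\kappa$, defined by
$$a(u,t)=E[\mu_t+\pi_t\Gamma(x_t)],\qquad\sigma(u,t)^2=E[p_t^2\,\Gamma(x_t)^2],\qquad\kappa=\sup_{u\in K,\ 0\le t\le T}\frac{\sigma(u,t)^2}{a(u,t)^{3/2}}.\tag{19}$$
The functions $a$ and $\sigma\ge0$ are bounded, and they are continuous in $t$ uniformly in $u$.

**Lemma 2.** *There are kernels $k_u$ with $|k_u|\le C$ such that*
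$$E[Q(u,v)]=\int_0^Ta(u,t)V_t^2\,dt+\iint_{s<t}k_u(s,t)V_sV_t\,ds\,dt.\tag{20}$$
*Under H1 we have $a\ge c_0$, hence $\kappa<\infty$, and for every measurable $\Sigma\subset[0,T]$,*
$$\int_\Sigma a(u,t)V_t^2\,dt\le E[Q(u,v)]+C|\Sigma|^{1/2}\|V\|^2.\tag{21}$$

**Proof.** Let $\mathcal D_t$ be the Malliavin derivative. We use the duality $E[\xi\int\theta\,dW]=E\int\mathcal D_t\xi\,\theta_t\,dt$ for adapted $\theta$ [20]. The variational equations of (15) show that the first two Malliavin derivatives of $X$ are bounded.

For $s\ge t$ we have $\mathcal D_tx_s=\Phi_s/\Phi_t$ and $\mathcal D_t\Phi_s=(\Phi_s/\Phi_t)\int_t^s\Phi A_1$. Hence
$$\mathcal D_tX^3_T=\Phi_t^{-1}\int_t^T\Phi^2(H''+pA_1)\,ds=\Phi_t\pi_t.$$
Since $\nu_t=(X^3_T-X^3_t)\Gamma/\Phi_t$, this gives $E[\mathcal L(u,V^2)]=\int V^2E[\pi\Gamma]\,dt$.

For the last term of (17), write $\gamma^1=\sum_i\xi_i\theta_i$ with $\theta_i$ regular, and put $\hat\gamma_t=\gamma^0_t+\sum_i\mathcal D_t\xi_i\,\theta_i(t)$. Two applications of the duality give (20) with
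$$k_u(s,t)=2E[\beta^0_s\hat\gamma_t+\beta_s^1\,\mathcal D_s\hat\gamma_t].$$

By density, under H1 the right side of (20) is at least $c_0\|V\|^2$ for every $V\in L^2$. Indicators of shrinking intervals give $a\ge c_0$. Subtracting from (20) the nonnegative value of the form at $V1_{\Sigma^c}$ gives (21). $\square$

### 4.2. Estimates for the White Noise Term

**Lemma 3.** *Let $u,\tilde u\in K$, $d=d(u,\tilde u)$ and $\Delta=\sup_t|X^u_t-X_t^{\tilde u}|$. Then*
$$\|\Delta\|_{\psi_2}\le Cd,\qquad\Delta\le C\,\Xi\,d^{1/3}.\tag{22}$$
*Moreover, for $\varphi\in H^1(0,T)$ with $\varphi(0)=0$ and for $0<\eta\le1$,*
$$\|\mathcal L(u,\varphi)\|_{\psi_2}\le C\|\varphi\|,\qquad\|\mathcal L(u,\varphi)-\mathcal L(\tilde u,\varphi)\|_{\psi_1}\le Cd\,\|\varphi\|,\tag{23}$$
$$\begin{aligned}|\mathcal L(u,\varphi)|&\le C\,\Xi^2\big(\eta^{1/3}\|\varphi'\|_{L^1}+\eta^{-2/3}\|\varphi\|_\infty\big),\\|\mathcal L(u,\varphi)-\mathcal L(\tilde u,\varphi)|&\le C\,\Xi^2d^{1/3}\|\varphi'\|_{L^1}.\end{aligned}\tag{24}$$
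*For a suitable version of $\mathcal L$, (24) holds for all arguments simultaneously.*

**Proof.** Gronwall's inequality gives
$$\Delta\le C\sup_t\Big|\int_0^t(u-\tilde u)\,G_1(W,X^u)\,ds\Big|.$$
Integration by parts, Itô's formula and (9) give the first bound in (22). Inequality (12) with $\eta=\min\{d,1\}$ gives the second. Then (23) follows from (9) and (22).

For a regular $\theta$, put $\Theta(w,X)=\int_0^w\theta(w',X)\,dw'$. Itô's formula gives
$$\int_0^t\theta\,dW=\Theta(W_t,X_t)-\int_0^t\Big[\nabla_X\Theta\cdot(G_0+uG_1)+\tfrac12\partial_w\theta\Big]ds.$$
We use the right side as our version. The function $\Theta$ and its derivatives are bounded by $C(1+|w|)$. By (22) and (12), the process $Y^u_t=\int_0^t\nu\,dW$ therefore satisfies
$$\|Y^u\|_{C^{1/3}}\le C\Xi^2,\qquad\|Y^u-Y^{\tilde u}\|_\infty\le C\Xi^2d^{1/3}.$$
Since $\mathcal L(u,\varphi)=\varphi(T)Y^u_T-\int\varphi'Y^u\,dt$, these bounds and (12) prove (24). $\square$

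By (22), the functions $a$ and $\sigma$ are Lipschitz in $u$ for the metric $d$.

**Lemma 4.** *Let $u\in K$ and $I=[t_0,t_0+\eta]\subset[0,T]$. There is a random variable $w$ with $|w|\le C$ that is independent of the increments of $W$ on $I$ and has the following properties. First, $\big|\|w\|_{L^2}-\sigma(u,t_0)\big|\le C\sqrt\eta$. Second, for every $\varphi$ supported in $I$,*
$$\Big\|\mathcal L(u,\varphi)-w\int_I\varphi\,dW\Big\|_{\psi_1}\le C\sqrt\eta\,\|\varphi\|.$$

**Proof.** Let $w$ be the functional $\nu_{t_0}$ evaluated at the path $t\mapsto\int_0^t1_{I^c}\,dW$. Put $\omega=\sup_{t\in I}|W_t-W_{t_0}|$. Then $\|\omega\|_{\psi_2}\le C\sqrt\eta$ and $|w-\nu_{t_0}|\le C\omega$, which proves the first property. Writing $\nu=\sum_i\xi_i\theta_i$, we have
$$\mathcal L(u,\varphi)-\nu_{t_0}\int_I\varphi\,dW=\sum_i\xi_i\int_I\varphi\,\big(\theta_i(t)-\theta_i(t_0)\big)\,dW.$$
On $I$ we have $|\theta_i(t)-\theta_i(t_0)|\le C(\omega+\eta)$, so (9) gives the second property. $\square$

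### 4.3. Classic Monte Carlo Method

In Lemmas 5 and 6 and Theorem 1, $c>0$ is fixed, $M$ is large and
$$\ell=c\log M/M.$$
Constants may depend on $c$. We first show that at this scale only the term $\mathcal L$ in (17) has a significant sampling error.

**Lemma 5.** *As $M\to\infty$,*
$$E\sup_{u\in K,\ \|V\|_\ell\le1}\big|(E_M-E)[Q(u,v)-\mathcal L(u,V^2)]\big|=O\big((\log M)^{-1/2}\big).$$

**Proof.** The expression is continuous in $(u,v)\in K\times L^2$. We may therefore restrict the supremum to a countable dense set and use almost sure identities.

*Step 1: Reduction to a fine grid.* Choose $\ell_0\in(\ell/2,\ell]$ with $T/\ell_0\in\mathbb N$. Let $\mathcal S_j$ be the space of continuous piecewise linear functions with mesh $2^{-j}\ell_0$. Let $j_*=O(\log M)$ be the first index for which this mesh is at most $M^{-14}$, and let $\tilde V\in\mathcal S_{j_*}$ interpolate $V$.

The symmetrized kernel in (16) has $C^{1/3}$ norm at most $C\Xi$, and $\|v\|\le M$. Hence $|Q(u,v)-Q(u,\tilde V')|\le C\Xi/M$. The function $\varphi=V^2-\tilde V^2$ satisfies $\|\varphi'\|_{L^1}\le CM$ and $\|\varphi\|_\infty\le CM^{-5}$. So (24) with $\eta=M^{-6}$ gives $|\mathcal L(u,\varphi)|\le C\Xi^2/M$. It suffices to treat the set $\mathcal B$ of these interpolants.

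The differences of successive interpolants have orthogonal derivatives. By Poincaré's inequality, every $V\in\mathcal B$ can thus be written as
$$V=\sum_{j=0}^{j_*}V_j,\qquad V_j\in\mathcal S_j,\qquad\sum_j4^j\|V_j\|^2\le C.\tag{25}$$

*Step 2: Forms with a separated dependence on $u$.* Call a family of random variables $(w_u)_{u\in K}$ a *multiplier* if
$$|w_u|\le1,\qquad|w_u-w_{\tilde u}|\le\Xi\,d(u,\tilde u)^{1/3}.$$
Let $\mathcal G$ be a random bilinear form that does not depend on $u$ and satisfies $\|\mathcal G(V,\tilde V)\|_{\psi_1}\le\|V\|\|\tilde V\|$. We claim that
$$E\sup_{u\in K,\ V\in\mathcal B}|(E_M-E)[w_u\,\mathcal G(V,V)]|\le C(\log M)^{-1/2}.\tag{26}$$

Let $Z_j$ be the supremum of $|(E_M-E)[w_u\mathcal G(V,\tilde V)]|$ over $u\in K$ and unit vectors $V,\tilde V\in\mathcal S_j$. Put $n_j=2^j/\ell$ and $\varepsilon_j=\sqrt{n_j/M}+n_j/M$. Take a $\frac14$-net of the unit sphere of $\mathcal S_j$ and an $\ell$-net of $K$. They give at most $e^{Cn_j}$ triples $(u,V,\tilde V)$.

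By (10), the maximum over these triples has $L^4$ norm at most $C\varepsilon_j$. Passing to all unit vectors costs a factor $2$. The same argument applies to $E_M|\mathcal G|$, which is a seminorm in each variable, and gives $\|\sup E_M|\mathcal G|\|_{L^4}\le C(1+\varepsilon_j)$. The largest of the $M$ sampled values of $\Xi$ has $L^4$ norm at most $C\sqrt{\log M}$. Passing to all $u\in K$ therefore adds at most
$$C\ell^{1/3}\sqrt{\log M}\,(1+\varepsilon_j)\le C\varepsilon_j$$
in $L^2$. Hence $E[Z_j^2]\le C\varepsilon_j^2$.

By (25), the supremum in (26) is at most
$$2\sum_{i\le j}\|V_i\|\|V_j\|Z_j\le C\Big(\sum_j4^{-j}Z_j^2\Big)^{1/2}.$$
Moreover,
$$\sum_{j\le j_*}4^{-j}\varepsilon_j^2\le\frac{C}{M\ell}+\frac{Cj_*}{(M\ell)^2}\le\frac C{\log M}.$$
This proves (26). The same proof applies when $\mathcal G$ is a linear form with $\|\mathcal G(V)\|_{\psi_1}\le\|V\|$, and when $\mathcal G=1$.

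*Step 3: Separating the control.* By (17), $Q-\mathcal L$ is the sum of $\int\mu V^2dt$ and four double integrals, against $ds\,dt$, $dW_s\,dt$, $ds\,dW_t$ and $dW_s\,dW_t$. By (22), any product of admissible processes at fixed times is a constant times a multiplier. For the two terms without $dW$, apply Step 2 with $\mathcal G=1$ at fixed times. Then integrate, using that these multipliers are Hölder continuous in time. More precisely, (10) on $\ell$-nets of both $K$ and $[0,T]$ gives the bound of (26) for
$$\sup_{u,t}|(E_M-E)\mu_t|\qquad\text{and}\qquad\sup_{u,s,t}|(E_M-E)[\beta^0_s\gamma^0_t]|,$$
and the factors $V_t^2$ and $V_sV_t$ are bounded in $L^1$.

In the other three terms, take the factors $\xi(X_T)$ outside the integrals. Expand each regular process that is integrated against $dW$ in its Fourier series in $X$:
$$\theta(W_t,X_t)=\sum_ne_n(t)\,\theta_n(W_t),\qquad e_n(t)=e^{\mathrm in\cdot X_t}.$$
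Here $n$ runs over a lattice and $\|\theta_n\|_\infty$ decays faster than any power of $|n|$. Write $e_n(t)=\int_{[0,t]}de_n$, where $de_n$ has a unit atom at $0$ and density $\mathrm in\cdot(G_0+uG_1)e_n$. This density is adapted. For an interval $I$, the stochastic Fubini theorem gives
$$\int_IVe_n\theta_n(W)\,dW=\int_{[0,T]}\Big(\int_{I\cap[r,T]}V\theta_n(W)\,dW\Big)de_n(r).$$
It also gives
$$\int_0^TV_te_{n'}(t)\tilde\theta_{n'}(W_t)\int_0^tV_se_n(s)\theta_n(W_s)\,dW_s\,dW_t=\int_{[0,T]^2}\mathcal G_{r,r'}(V,V)\,de_n(r)\,de_{n'}(r'),$$
where
$$\mathcal G_{r,r'}(V,\tilde V)=\int_{r\vee r'}^T\tilde V_t\,\tilde\theta_{n'}(W_t)\int_r^tV_s\,\theta_n(W_s)\,dW_s\,dW_t.$$
Use the first identity for the mixed terms, with the Lebesgue integral placed outermost, and the second for the $dW_s\,dW_t$ term.

The resulting linear and bilinear forms do not depend on $u$. By (9), they satisfy the assumptions of Step 2 up to the factors $C\|\theta_n\|_\infty$ and $C\|\theta_n\|_\infty\|\tilde\theta_{n'}\|_\infty$. The numbers $u(r)$ and $u(r')$ are bounded and common to all samples, so they come out of $E_M-E$. So does the outer factor $V$ in a mixed term. That factor is removed by the Cauchy–Schwarz inequality in time, since Step 2 bounds the supremum in (26) in $L^2$ as well.

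The remaining coefficients are multipliers up to a factor polynomial in $|n|$ and $|n'|$. Apply Step 2 to real and imaginary parts, integrate over the time variables, and sum over $n$ and $n'$. $\square$

Next put $\mathcal N_u(V)=\int_0^T(a(u,t)V^2+\ell^2v^2)\,dt$. For an interval $I\subset[0,T]$, define
$$Z_I=\sup\big\{|(E_M-E)\mathcal L(u,V^2)|:\ u\in K,\ V=0\text{ off }I,\ \mathcal N_u(V)\le1\big\}.$$

**Lemma 6.** *Let H1 hold, and fix $R\ge1$ and $\epsilon>0$. For all large $M$, all intervals with $|I|\le2R\ell$ and all $1\le q\le\log M$,*
$$\mathbb P\Big(\sqrt{M\ell}\,Z_I>\big(\sqrt{3\kappa/8}+\epsilon\big)\sqrt q+C_{R,\epsilon}\Big)\le C_{R,\epsilon}\,e^{-q}.$$

**Proof.** Constants in this proof may depend on $R$. Let $I=[t_0,t_1]$, and let $\mathcal T$ be the set of pairs $(u,\varphi)$ with $\varphi=\sqrt\ell\,V^2$ and $(u,V)$ as in the definition of $Z_I$. Then $\sqrt{M\ell}\,Z_I=\sup_{\mathcal T}\sqrt M\,|(E_M-E)\mathcal L|$.

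The functions $s\mapsto\sqrt\ell\,V(t_0+\ell s)$ are bounded in $H^1$ and vanish at $s=0$, so their squares are bounded in $H^1$. It follows that $\|\varphi\|\le C$ and $\|\varphi'\|_{L^1}\le C\ell^{-1/2}$. It also follows that $\mathcal T$ has $2^{-k}$-nets $\mathcal T_k\subset\mathcal T$ of size at most $\exp(C2^k)$ for the metric
$$\bar d=d(u,\tilde u)+\sqrt\ell\,\|\varphi-\tilde\varphi\|_\infty.$$
By (23), the increments of $\mathcal L$ on $\mathcal T$ have $\psi_1$ norm at most $C\bar d$.

If $t_1<T$, then $V$ extends by zero to $H^1(\mathbb R)$, and (11) gives $\|\varphi\|^2\le\frac3{16}a(u,t_0)^{-3/2}+o(1)$. If $t_1=T$, then $\sigma(u,t_0)\le C\ell$, because $|p_t|\le C(T-t)$. In both cases Lemma 4 gives, uniformly,
$$\operatorname{Var}\mathcal L(u,\varphi)\le\tfrac3{16}\kappa+o(1).$$

We chain from a fixed level $k_0$ to the level $k_1=\lceil6\log_2M\rceil$. On $\mathcal T_{k_0}$, apply (10) with $s^2=3\kappa/16+\epsilon^2/8$. It bounds $\sqrt M|(E_M-E)\mathcal L|$ by $(\sqrt{3\kappa/8}+\epsilon/2)\sqrt q+1$, except with probability $2|\mathcal T_{k_0}|e^{-q}$.

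For the links between $\mathcal T_{k-1}$ and $\mathcal T_k$, apply (10) with $q_k=q+C'2^k$ and $C'$ large. Except with probability $Ce^{-q}$, the links contribute at most
$$C\sum_{k_0<k\le k_1}2^{-k}\big(\sqrt{q_k}+q_k/\sqrt M\big)\le C2^{-k_0}\sqrt q+C.$$
Choose $k_0$ with $C2^{-k_0}\le\epsilon/2$.

By (24) with $\eta=M^{-6}$, the last step from $\mathcal T_{k_1}$ to $\mathcal T$ contributes at most $CM^{-1}(E_M+E)\Xi^2$. By Markov's inequality this exceeds $1$ with probability at most $C/M\le Ce^{-q}$. $\square$

We can now determine the relative error of the sampled Hessian.

**Theorem 1.** *Let (3), H1 and H2 hold, and let $\ell=c\log M/M$ with $c>0$. For either sign, as $M\to\infty$,*
$$\sup_{u\in K_N,\ 0\ne v\in U_N}\ \frac{\pm(E_M-E)Q(u,v)}{E[Q(u,v)]+\ell^2\|v\|^2}\ \longrightarrow\ \sqrt{\frac{3\kappa}{8c}}\qquad\text{in probability.}\tag{27}$$

**Proof.** Put $\vartheta=\sqrt{3\kappa/(8c)}$. By H1, the denominator is at least $\min\{c_0,1\}\|V\|_\ell^2$. Lemma 5 therefore lets us replace $Q(u,v)$ in the numerator by $\mathcal L(u,V^2)$.

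*Upper bound.* Fix $R\ge1$ and $0<\epsilon<1$. Let $\chi_j(t)=\cos\big(\frac\pi2(\frac t{R\ell}-j)\big)$ on $I_j=[(j-1)R\ell,(j+1)R\ell]\cap[0,T]$, and let $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ on $[0,T]$. Since $\mathcal L$ is linear in its second argument,
$$|(E_M-E)\mathcal L(u,V^2)|\le\sum_jZ_{I_j}\,\mathcal N_u(\chi_jV).$$
Also, with $C$ independent of $R$,
$$\mathcal N_u(\chi_jV)\le\int\chi_j^2(aV^2+\ell^2v^2)\,dt+\frac CR\int_{I_j}(V^2+\ell^2v^2)\,dt.$$

There are $O(1/\ell)=o(M)$ intervals. Lemma 6 with $q=\log M$ shows that $\max_jZ_{I_j}\le\vartheta+\epsilon$ with probability tending to one. With $q=\sqrt{\log M}$, it shows that $\mathbb P(Z_{I_j}>\epsilon)\to0$ uniformly in $j$. Hence the union $\Sigma$ of the intervals with $Z_{I_j}>\epsilon$ satisfies $E|\Sigma|\to0$.

With probability tending to one we thus have, for all $u$ and $v$,
$$|(E_M-E)\mathcal L(u,V^2)|\le(\vartheta+\epsilon)\int_\Sigma(aV^2+\ell^2v^2)\,dt+C(\epsilon+R^{-1})\|V\|_\ell^2.$$
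By (21), the right side is at most
$$\big(\vartheta+C\epsilon+CR^{-1}+C|\Sigma|^{1/2}\big)\big(E[Q(u,v)]+\ell^2\|v\|^2\big).$$
Here $C$ depends on neither $\epsilon$ nor $R$. This proves the upper bound, and it proves (27) when $\kappa=0$.

*Lower bound.* Let $\kappa>0$ and $0<\epsilon<1$. By (19) and the sharpness of (11), we can choose $u\in K$, $t_0<T$, $R\ge1$ and $\bar V\in C_c^\infty(0,R)$ with
$$\int\big(a(u,t_0)\bar V^2+\bar V'^2\big)=1,\qquad s^2:=\sigma(u,t_0)^2\int\bar V^4\ge(1-\epsilon)\frac{3\kappa}{16}.$$
For $0\le j<n=\lfloor M^{1-\epsilon}\rfloor$, put
$$V_j(t)=\ell^{-1/2}\,\bar V\big((t-t_0)/\ell-jR\big).$$
If $N<\infty$, replace $u$ by its cell averages and each $V_j$ by its piecewise linear interpolant. This moves $u$ by $O(1/N)$ in the metric $d$. By H2, it moves the rescaled $V_j$ by $o(1)$ in $H^1$.

The $V_j$ have disjoint supports in $I=[t_0,t_0+\eta]$, where $\eta=nR\ell\to0$. Since $\|V_j\|_{L^1}=O(\sqrt\ell)$, Formula (20) shows that the denominator in (27) at $(u,V_j')$ is $1+o(1)$, uniformly in $j$.

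Put $\varphi_j=\sqrt\ell\,V_j^2$, and let $w$ be given by Lemma 4 for the whole interval $I$. By that lemma and (10),
$$\sqrt M\,(E_M-E)\mathcal L(u,\varphi_j)=M^{-1/2}\sum_{m=1}^Mw^m\int\varphi_j\,dW^m+O_{\mathbb P}\big(\sqrt{\eta\log M}\big),$$
uniformly in $j$, where $m$ labels the samples. Given $w^1,\dots,w^M$, the $n$ sums on the right are independent centered Gaussian variables. Their variances $\|\varphi_j\|^2E_M[w^2]$ tend to $s^2$ in probability, uniformly in $j$. Their maximum and minimum are therefore $\pm(1+o_{\mathbb P}(1))\,s\sqrt{2\log n}$.

Dividing by $\sqrt{M\ell}=\sqrt{c\log M}$, we find that both suprema in (27) are at least $(1-\epsilon)\vartheta-o_{\mathbb P}(1)$. $\square$

**Theorem 2.** *Let (3) and H1 hold.*

*(i) If $b/g$ is not constant and H2 holds, then $0<\kappa<\infty$ and*
$$\Big(\frac M{\log M}\Big)^2\Lambda_M\longrightarrow\Big(\frac{3\kappa}8\Big)^2\qquad\text{in probability.}\tag{28}$$

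*(ii) If $b/g$ is constant, then $\mathbb P(\Lambda_M>0)\le Ce^{-M/C}$ for all $M$ and $N$.*

**Proof.** (i) The function $\log B$ is bounded and not constant, so $\Gamma\not\equiv0$ by (5). H1 implies $H'\not\equiv0$. Fix $u\in K$ and $0<t<T$. The map $W\mapsto x$ is a homeomorphism of the space of continuous paths starting at $0$, so the law of $x$ has full support. The variable
$$\nu_t=\Gamma(x_t)\int_t^T\frac{\Phi_s}{\Phi_t}H'(x_s)\,ds$$
is continuous in the path $x$, and $C^{-1}\le\Phi\le C$. Take a path with $\Gamma(x_t)\ne0$ that then moves quickly to a point where $H'\ne0$ and stays there. On this path $\nu_t\ne0$. Hence $\sigma(u,t)>0$ and $\kappa>0$.

By (8), $\Lambda_M\le\ell^2$ holds exactly when the supremum in (27) with the minus sign is at most $1$. By Theorem 1, the probability of this event tends to one if $c>3\kappa/8$ and to zero if $c<3\kappa/8$. This is (28).

(ii) Now $\beta^1=\gamma^1=\nu=0$, and (17) gives
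$$|(E_M-E)Q(u,v)|\le\Delta_M\|V\|^2,\tag{29}$$
where
$$\Delta_M=\sup_{u,t}|(E_M-E)\mu_t|+T\sup_{u,s,t}|(E_M-E)[\beta^0_s\gamma^0_t]|.$$
The variables $\mu_t$ and $\beta_s^0\gamma_t^0$ are bounded. By (22), their increments have $\psi_2$ norm at most $C(d(u,\tilde u)+|s-\tilde s|^{1/2}+|t-\tilde t|^{1/2})$. Dudley's entropy bound gives $E[\Delta_M]\le CM^{-1/2}$, and the bounded differences inequality gives $\mathbb P(\Delta_M>c_0)\le Ce^{-M/C}$; see [17] for both. If $\Delta_M\le c_0$, then $E_M[Q]\ge0$ by H1. $\square$

In case (i), let $\lambda\to0$ and $M\sim\alpha\cdot\frac{3\kappa}{16}\lambda^{-1/2}\log(1/\lambda)$. If $\alpha>1$, then with probability tending to one the sampled objective is strongly convex, and (7) with a small step converges to its unique minimizer from every starting point. If $0<\alpha<1$, it is nonconvex with probability tending to one. In either case, (27) shows that the relative error of its Hessian tends to $\alpha^{-1/2}$.

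### 4.4. Multilevel Monte Carlo Method

Let $\Pi_l$ be the orthogonal projection onto $U_{2^l}$. We consider two choices of the cost on level $l$.

- *Exact states:* $\Psi_l(u)=\Psi(\Pi_lu)$.
- *Euler states:* $\Psi_l(u)=\tau_l\sum_{n=1}^{2^l}h(y_n)$, where $y_n$ is the Euler approximation of (2) with step $\tau_l$ and control $\Pi_lu$.

With independent samples on different levels and $\Psi_{-1}=0$, the MLMC objective is
$$\widehat\Psi=\sum_{l=0}^LE_{M_l}[\Psi_l-\Psi_{l-1}].\tag{30}$$
Let $\widehat\Lambda$ be its convexity defect on $K_{2^L}$.

**Theorem 3.** *Let (3) and H3 hold.*

*(i) For either choice of states, suppose that $\operatorname{Var}(\Psi_0''(\bar u)[1,1])>0$ for some constant control $\bar u\in K$. Then for every $\epsilon>0$ there is $c_\epsilon>0$ such that*
$$\liminf_{M_0\to\infty}\mathbb P\big(\widehat\Lambda\ge c_\epsilon/M_0\big)\ge\tfrac12-\epsilon.$$

*(ii) For exact states, if H1 holds and $b/g$ is constant, then $\widehat\Lambda=O_{\mathbb P}(1/M_0)$.*

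**Proof.** (i) Fix $0<\delta<1$ and choose $k$ with $\delta/2<\tau_k\sqrt{M_0}\le\delta$. By H3, $k\le L$ for large $M_0$. Let $v=\tau_k^{-1}1_{[T-\tau_k,T]}$ and $q_l=\Psi_l''(\bar u)[v,v]$. The function $\Pi_lv$ has unit $L^1$ norm and vanishes before the time $T-\max\{\tau_l,\tau_k\}$. We claim that
$$\|q_l\|_{L^3}\le C\max\{\tau_l,\tau_k\}.$$
For exact states this follows from (16) and $|\gamma_t|\le C(T-t)$. For Euler states, the first two derivatives of $y_n$ in the direction $v$ vanish up to that time. Afterwards their moments are bounded, by the discrete Burkholder and Gronwall inequalities and $\|\Pi_lv\|_{L^1}=1$. This gives the claim.

Write $\widehat\Psi''(\bar u)[v,v]=\zeta_1+\zeta_2$, where
$$\zeta_1=\sum_{l\le k}(E_{M_l}-E)[q_l-q_{l-1}],\qquad\zeta_2=E[q_L]+\sum_{l>k}(E_{M_l}-E)[q_l-q_{l-1}].$$
By (14), $E[\zeta_2^2]\le C\tau_k^2$. Hence $\mathbb P(\zeta_2>\delta^{-1/2}\tau_k)\le C\delta$.

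The variable $\zeta_1$ is a sum of independent centered terms. Level $0$ alone gives $\operatorname{Var}\zeta_1\ge1/(CM_0)$. The third absolute moments of the terms add up to at most
$$C\sum_{l\le k}\tau_l^3M_l^{-2}\le C(k+1)M_0^{-2}=o(M_0^{-3/2}).$$
Lyapunov's central limit theorem gives
$$\liminf\mathbb P\big(\zeta_1\le-2\delta^{-1/2}\tau_k\big)\ge\tfrac12-C\sqrt\delta.$$
So, with limiting probability at least $\frac12-C\sqrt\delta$, we have $\widehat\Psi''(\bar u)[v,v]\le-\tau_k=-\tau_k^2\|v\|^2$. On this event $\widehat\Lambda\ge\delta^2/(4M_0)$.

(ii) Let $\ell=RM_0^{-1/2}$ with $R$ fixed. For $u\in K_{2^L}$ and $v\in U_{2^L}$,
$$\widehat\Psi''(u)[v,v]-E[Q(u,v)]=\sum_l(E_{M_l}-E)\big[Q(\Pi_lu,\Pi_lv)-Q(\Pi_{l-1}u,\Pi_{l-1}v)\big],$$
where the subtracted term is absent for $l=0$. The primitive $V_l$ of $\Pi_lv$ is the piecewise linear interpolant of $V$.

Suppose first that $\tau_l\ge\ell$. At each nonzero node $t$ we have $V_t^2\le C\ell^{-1}\int_{t-\ell}^t(V^2+\ell^2v^2)\,ds$, so $\|V_l\|^2\le C(\tau_l/\ell)\|V\|_\ell^2$. By (29), the $l$th term has absolute value at most $C\Delta_{M_l}(\tau_l/\ell)\|V\|_\ell^2$.

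Suppose next that $\tau_l<\ell$. Then $\|V_l\|+\|V_{l-1}\|\le C\|V\|_\ell$ and $\|V_l-V_{l-1}\|\le C(\tau_l/\ell)\|V\|_\ell$. By polarization of (29), changing the direction from $\Pi_lv$ to $\Pi_{l-1}v$ costs the same amount as in the first case. Since $d(\Pi_lu,\Pi_{l-1}u)\le C\tau_l$, (17) and (22) show that changing the base point costs at most $C\tau_l^{1/3}(E_{M_l}+E)[\Xi]\,\|V\|_\ell^2$.

The whole sum is therefore bounded in absolute value by $\zeta\|V\|_\ell^2$, where $\zeta$ does not depend on $(u,v)$ and, by (14),
$$E[\zeta]\le C\ell^{-1}\sum_l\tau_lM_l^{-1/2}+C\ell^{1/3}\le C/R+o(1).$$
If $\zeta\le c_0$, then H1 gives $\widehat\Lambda\le c_0R^2/M_0$. Markov's inequality completes the proof. $\square$

## 5. Examples

Both examples are treated analytically.

### 5.1. Example 1

Assume (3) and $(b(bh')')(y_0)>0$. We show that H1 holds on all sufficiently short horizons. The constants in Lemma 2 are uniform for $T\le1$, and $p,\pi=O(T)$. Since $B\partial_x=b\partial_y$, we obtain $a(u,t)=(b(bh')')(y_0)+O(\sqrt T)$. The double integral in (20) is at most $CT\|V\|^2$ in absolute value, so H1 follows.

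Furthermore, $\sigma(u,t)=(T-t)\big(|H'\Gamma|(0)+O(\sqrt T)\big)$. Hence, as $T\to0$,
$$\kappa=T^2\,\frac{(h'\,[b,[b,g]])^2}{(b(bh')')^{3/2}}(y_0)+o(T^2).$$
For instance, take
$$dy=u\,dt+(2+\cos y)\,dW,\qquad y_0=0,\qquad h(y)=\sqrt{1+(y-1)^2}.$$
For each small $T$ the expected cost is convex, and (28) holds under H2 with $\kappa=(2^{5/4}+o(1))T^2$.

### 5.2. Example 2

Take $dy=u\,dt+dW$ with the same $h$ and any $T$. This is a variant of Example 2 of [3] in which the cost has bounded derivatives. Here
$$Q(u,v)=\int_0^Th''(y_t)V_t^2\,dt,$$
and $E[h''(y_t)]$ is bounded below by a positive constant, so H1 holds. Every sample cost is convex, for exact and for Euler states. Thus the MC objective is convex for every $M$.

The variable $\Psi_0''(\bar u)[1,1]$ equals $\int_0^Tt^2h''(y_t)\,dt$ for exact states and $T^3h''(\bar uT+W_T)$ for Euler states. Both have positive variance. By Theorem 3, under H3 the MLMC objective has a defect at least of order $1/M_0$ with probability nearly $1/2$ or higher. For exact states this order is also an upper bound. The convexity statement in Section 4.5 of [3] therefore requires a lower bound on $\lambda M_0$.

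## 6. Conclusions

For scalar problems satisfying (3) and H1, with exact states and control grids satisfying H2, the loss of convexity under MC sampling is decided by whether the control and noise fields commute. If they commute, nothing is lost with high probability. Otherwise the defect is asymptotic to $(3\kappa\log M/(8M))^2$. Under H3 and a nondegeneracy condition, multilevel corrections raise the defect to at least order $1/M_0$ with probability nearly $1/2$ or higher. These results concern convexity and monotonicity; they do not assert that gradient projection diverges below the threshold.

Several cases remain open. Assumption (3) excludes quadratic tracking costs, and the proofs use the boundedness of the flow derivative, which generally fails for systems. Theorems 1 and 2 do not cover Euler states. The multilevel lower bound is matched by an upper bound only for exact states with constant $b/g$.
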